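# A Short Proof of Solvability for a Perturbed Coercive Variational Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract:** Li and He proved that a variational inequality on a closed convex subset of $\mathbb R^n$ stays solvable under small continuous perturbations, provided that its mapping is upper semicontinuous, has nonempty compact convex values and satisfies a strict coercivity condition. We give a short direct proof of the full theorem from Kakutani's fixed point theorem and the nonexpansiveness of the projection. The proof also identifies an admissible size for the perturbation. A second theorem of Li and He, on perturbations along an interior direction of the barrier cone, is shown to be false as stated. We prove it, with a stronger conclusion, for upper semicontinuous mappings with nonempty compact convex values.

**Key words:** *variational inequality, set-valued mapping, perturbation, coercivity, projection, natural residual*

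**Mathematics Subject Classification:** *90C31; 47J20.*

## 1 Introduction

Let $K\subset\mathbb R^n$ be nonempty, closed and convex, and let $F:K\rightrightarrows\mathbb R^n$ have nonempty compact convex values. The problem $\mathrm{VI}(F,K)$ asks for a point $x\in K$ at which some $\xi\in F(x)$ satisfies

$$\langle \xi,y-x\rangle\ge 0,\quad\forall\,y\in K.\tag{1.1}$$

We write $\mathrm{Sol}(F,K)$ for the set of such points. The question considered here is whether solutions persist when $F$ is perturbed and no monotonicity is available.

For continuous single-valued mappings, Facchinei and Pang [3, Corollary 5.5.12] answered this by degree theory under a coercivity condition. Li and He [7, Theorem 3.1] admitted upper semicontinuous set-valued mappings, weakened the coercivity to condition (A2) below, and dispensed with degree. Their proof is by contradiction. It solves a family of truncated problems by a quoted existence theorem and separates interior solutions from boundary solutions. The boundary case is then handled by a limit point, a semicontinuity estimate for support functions and a convex combination argument.

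When the perturbation is constant and one reference point serves for the whole sphere, an explicit perturbation bound is given by Nguyen [9, Theorem 6], building on Fang and Peterson [4]. Condition (A2) does not supply such a point. Banach space versions of the results of [7] appear in [8, 11]. These two papers are cited from memory, and we have not been able to compare their proofs with ours.

Theorem 3.1 below is the main theorem of Li and He. We prove it by choosing the size of the perturbation first, as the minimum on a sphere of the residual $\|x-P(x-\xi)\|$, where $P$ projects onto the *truncated* set. One inequality then excludes the boundary case, and all the steps that treated it disappear. No existence theorem for variational inequalities is quoted.

The ingredients are classical. The projection reformulation and the passage from an interior solution of a truncated problem to a global solution can be found in [6, Chapter I]. Fixed point arguments for set-valued variational inequalities go back to [2, 10]. Comparing a perturbation with the least residual on a boundary is the idea behind the nearness property of degree [3, Proposition 2.1.3], which is applied to projection residuals in [1, Theorem 8]. Our point is that, after truncation, this comparison needs no degree and works unchanged for set-valued mappings.

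Section 3.2 concerns the second result of Li and He [7, Theorem 3.3]. Theorem 3.4 and Corollary 3.5 prove a stronger conclusion when $F$ is upper semicontinuous. Example 3.6 shows that the original statement, which assumes less about $F$, is false.

## 2 Preliminary Results

The open and closed Euclidean balls of radius $r$ about the origin are $\mathbb B(0,r)$ and $\overline{\mathbb B}(0,r)$, and $K_r:=K\cap\overline{\mathbb B}(0,r)$.

**Definition 2.1.** The mapping $F$ is *upper semicontinuous* if $\{x\in K:F(x)\subset V\}$ is relatively open in $K$ whenever $V\subset\mathbb R^n$ is open.

We need three textbook facts. The first concerns the Euclidean projection $P$ onto a nonempty closed convex set $D$ [3, Theorem 1.5.5]. It satisfies $\|P(u)-P(v)\|\le\|u-v\|$, and for $x\in D$ and $v\in\mathbb R^n$,

$$x=P(x-v)\iff\langle v,y-x\rangle\ge0\quad\forall\,y\in D.\tag{2.1}$$

**Proposition 2.2** (Kakutani [5])**.** *Let $C$ be a nonempty compact convex subset of a Euclidean space. If $\Phi:C\rightrightarrows C$ has nonempty convex values and a closed graph, then $z\in\Phi(z)$ for some $z\in C$.*

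**Proposition 2.3.** *If $F$ is upper semicontinuous with compact values, then $G_m:=\{(x,\xi):x\in K_m,\ \xi\in F(x)\}$ is compact for every $m>0$.*

*Proof.* The relatively open sets $\{x:F(x)\subset\mathbb B(0,k)\}$, $k\in\mathbb N$, increase and cover the compact set $K_m$, so $G_m$ is bounded. If $x\in K_m$ and $\xi\notin F(x)$, take disjoint open sets $V\supset F(x)$ and $W\ni\xi$. Then $\{x':F(x')\subset V\}\times W$ is a neighborhood of $(x,\xi)$ in $K\times\mathbb R^n$ that misses $G_m$. Thus $G_m$ is closed. □

The two coercivity conditions keep their labels from [7]. Each refers to a fixed $r>0$.

**(A2)** Each $x\in K$ with $\|x\|>r$ admits $y\in K$ with $\|y\|<\|x\|$ and $\sup_{\xi\in F(x)}\langle\xi,y-x\rangle<0$.

**(B1)** Each $x\in K$ with $\|x\|>r$ admits $y\in K_r$ with $\sup_{\xi\in F(x)}\langle\xi,y-x\rangle\le0$.

Under either condition the point of least norm in $K$ must lie in $K_r$, so $K_r\ne\emptyset$.

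## 3 Solvability under Perturbation

### 3.1 Perturbation by a Continuous Mapping

Let $\mathbb B(0;\varepsilon,K_m)$ consist of the continuous maps $q:K_m\to\mathbb R^n$ with $\|q(x)\|<\varepsilon$ on $K_m$. For $x\in K_m$, the statement $x\in\mathrm{Sol}(F+q,K)$ means that some $\xi\in F(x)$ satisfies $\langle\xi+q(x),y-x\rangle\ge0$ for all $y\in K$.

**Theorem 3.1** ([7, Theorem 3.1])**.** *Let $F$ be upper semicontinuous with nonempty compact convex values, and let (A2) hold. For each $m>r$ there is $\varepsilon>0$ such that*

$$\mathrm{Sol}(F+q,K)\cap\overline{\mathbb B}(0,m)\ne\emptyset,\quad\forall\,q\in\mathbb B(0;\varepsilon,K_m).$$

*Proof.* Let $P$ be the projection onto $K_m$. If $(x,\xi)\in G_m$ and $\|x\|=m$, then (A2) gives $y\in K_m$ with $\langle\xi,y-x\rangle<0$, so $x\ne P(x-\xi)$ by (2.1). These pairs form a compact set, possibly empty. Hence there is $\varepsilon>0$ such that

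$$\|x-P(x-\xi)\|\ge\varepsilon\quad\text{whenever }(x,\xi)\in G_m\text{ and }\|x\|=m.\tag{3.1}$$

Let $q\in\mathbb B(0;\varepsilon,K_m)$, and let $B$ be a closed ball containing $F(K_m)$. The mapping

$$\Phi(x,\xi):=\{P(x-\xi-q(x))\}\times F(x)\tag{3.2}$$

of $K_m\times B$ into itself has nonempty convex values. Its graph is closed because $P$ and $q$ are continuous and $G_m$ is closed. Kakutani's theorem yields $(x,\xi)\in G_m$ with $x=P(x-\xi-q(x))$. Since $P$ is nonexpansive,

$$\|x-P(x-\xi)\|\le\|q(x)\|<\varepsilon,$$

and so $\|x\|<m$ by (3.1).

For any $y\in K$, the point $x+t(y-x)$ therefore lies in $K_m$ for small $t>0$. Now (2.1) gives $t\langle\xi+q(x),y-x\rangle\ge0$. Thus $x\in\mathrm{Sol}(F+q,K)$. □

**Remark 3.2.** The proof shows that one may take

$$\varepsilon=\min\{\|x-P(x-\xi)\|:x\in K,\ \|x\|=m,\ \xi\in F(x)\},$$

or any $\varepsilon>0$ if $K$ misses the sphere. This value cannot be enlarged in general. For $K=\mathbb R^n$ and $F(x)=\{x\}$ it equals $m$, and for a constant $q$ with $\|q\|>m$ the only solution is $-q\notin\overline{\mathbb B}(0,m)$.

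Moreover, (A2) was used only to ensure that $K_m\neq\emptyset$ and that $\mathrm{VI}(F,K_m)$ has no solution of norm $m$. For a given $m$, these two properties can replace it.

**Remark 3.3.** Some tool of the strength of Kakutani's theorem is unavoidable, since the unperturbed compact case of Theorem 3.1 already implies it. Indeed, given $\Phi$ and $C$ as in Proposition 2.2, take $K=C$, $F(x)=x-\Phi(x)$ and $q=0$. Condition (A2) is vacuous for large $r$. If $\xi=x-z$ with $z\in\Phi(x)$ satisfies (1.1), then the choice $y=z$ gives $x=z$. In [7] this ingredient enters through the quoted Proposition 2.4(i).

### 3.2 Perturbation along a Direction

The barrier cone of $K$ is $\mathrm{barr}(K):=\{v\in\mathbb R^n:\sup_{x\in K}\langle v,x\rangle<\infty\}$. For directions in its interior, the boundary case can again be excluded in advance.

**Theorem 3.4.** *Let (B1) hold and let $q\in\mathrm{int}(\mathrm{barr}(K))$. There is $R>r$, depending only on $K$, $q$ and $r$, such that*

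$$\mathrm{Sol}(F-\varepsilon q,K)=\mathrm{Sol}(F-\varepsilon q,K_R)\subset\mathbb B(0,R),\quad\forall\,\varepsilon>0.\tag{3.3}$$

*If $F$ is also upper semicontinuous with nonempty compact convex values, then these solution sets are nonempty for every $\varepsilon>0$.*

*Proof.* Choose $\eta>0$ such that $q\pm\eta e_i\in\mathrm{barr}(K)$ for all coordinate vectors $e_i$. These $2n$ linear functionals have a common upper bound $c$ on $K$, so

$$\langle q,x\rangle\le c-\eta\max_i|x_i|,\quad\forall\,x\in K.$$

Hence there is $R>r$ such that $\langle q,x\rangle<-r\|q\|$ for all $x\in K$ with $\|x\|\ge R$. For such an $x$, take $y\in K_r$ from (B1). Then $\langle q,y-x\rangle>0$, and

$$\langle\xi-\varepsilon q,y-x\rangle<0,\quad\forall\,\xi\in F(x),\ \varepsilon>0.$$

Thus neither problem in (3.3) has a solution of norm at least $R$. In $\mathbb B(0,R)$ they have the same solutions, by the last paragraph of the proof of Theorem 3.1. This proves (3.3).

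Under the additional hypothesis, apply Kakutani's theorem to (3.2) with $m=R$ and with the constant $-\varepsilon q$ in place of $q(x)$. That step requires no bound on the perturbation. By (2.1), the fixed point gives an element of $\mathrm{Sol}(F-\varepsilon q,K_R)$. □

**Corollary 3.5.** *Let $F$ be upper semicontinuous with nonempty compact convex values, and let (B1) hold. For each $q\in\mathrm{int}(\mathrm{barr}(K))$ there is $\delta\in(0,1/r)$ such that*

$$\mathrm{Sol}(F-\varepsilon q,K)\cap\overline{\mathbb B}(0,1/\varepsilon)\ne\emptyset,\quad\forall\,\varepsilon\in(0,\delta).$$

*Proof.* Take $\delta=1/R$ in Theorem 3.4. □

This contains [7, Corollary 3.4], whose coercivity hypothesis implies (B1) for large $r$.

Theorem 3.3 of [7] asserts the same conclusion with upper semicontinuity replaced by the *variational inequality property*: $\mathrm{VI}(F,D)$ is solvable for every nonempty compact convex $D\subset K$. The proof there applies this property to $F-\varepsilon q$, although it is assumed only for $F$. The next example shows that the assertion fails, even for a single-valued mapping that is continuous on every segment.

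**Example 3.6.** Let $K=\{(s,t)\in\mathbb R^2:s\ge t^2\}$, $q=(-1,1)$ and $F=(f,0)$, where

$$f(s,t)=|t|^3/s^2\quad(s>0),\qquad f(0,0)=0.$$

The function $f$ is positively homogeneous and is continuous away from the origin, which is an extreme point of $K$. Hence $F$ is continuous on every segment in $K$.

Since $f\ge0$, any minimizer of the first coordinate on a nonempty compact convex $D\subset K$ solves $\mathrm{VI}(F,D)$. So $F$ has the variational inequality property. Condition (B1) holds for every $r>0$ with $y=0$. If $a<0$, then $as+bt\le at^2+bt$ is bounded above on $K$, so $q\in\mathrm{int}(\mathrm{barr}(K))$.

Suppose that $\varepsilon>0$ and that $(s,t)$ solves $\mathrm{VI}(F-\varepsilon q,K)$. Put $\alpha=f(s,t)+\varepsilon>0$. Then $(s,t)$ minimizes $(s',t')\mapsto\alpha s'-\varepsilon t'$ over $K$, which forces $s=t^2$ and $t=\varepsilon/(2\alpha)>0$. Therefore $f(s,t)=1/t$, and

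$$\varepsilon=2\alpha t=2+2\varepsilon t>2.$$

Consequently $\mathrm{Sol}(F-\varepsilon q,K)=\emptyset$ for all $\varepsilon\in(0,2]$.

**Remark 3.7.** Relation (3.3) uses no continuity. Hence [7, Theorem 3.3] also becomes correct if the variational inequality property is required of $F-\varepsilon q$ for all small $\varepsilon>0$.
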